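# Approximate Inference of Compressible Sequences from Few Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a word of length $N$ has at most $\gamma n$ distinct factors of each length $n$. We give a randomized algorithm that reads adaptively chosen terms of the word and, in time polynomial in $\gamma$, $\log N$ and $1/\varepsilon$, constructs a straight-line program that is correct in all but $\varepsilon N$ places. No base, morphism or numeration system is supplied. If there are pseudorandom functions with polynomial-size branching programs, then exact inference in polynomial time is impossible, even with equivalence queries.

*Keywords:* Automatic sequences, factor complexity, grammar compression, machine learning

## 1. Motivation

Methods for guessing a sequence usually start from a numeration system. Sutner and Tetruashvili [20] fix a base $k$, compare decimations, and show that a prefix of length $k^{2m-2}$ is sufficient, and in general necessary, to identify an automatic sequence with $m$ states. If one may choose the terms and tolerates a small fraction of errors, Angluin's algorithm [2] does the job in polynomial time. Both methods rely on the base to tell them which parts of the sequence to compare. For a Sturmian word, or the fixed point of an unknown morphism, this information is missing: the sequence is built from a few repeated blocks, but there are exponentially many possibilities for their lengths and positions.

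In this paper we show that approximate inference needs no numeration system. Call a word *$\gamma$-linear* if it has at most $\gamma n$ distinct factors of length $n$, for all $n\ge1$. Prefixes of automatic sequences, of Sturmian words and of fixed points of primitive morphisms are $\gamma$-linear with $\gamma$ independent of their length [1, chapter 10]. More generally, a word generated by a *straight-line program* with $g$ productions $U\to a$ or $U\to VW$ is $g$-linear. Conversely, a $\gamma$-linear word of length $N$ has such a program of size $O(\gamma\log^2N)$, see [13]. Up to logarithmic factors, then, we are dealing with all words that compress well by grammars or by Lempel-Ziv parsing.

Theorem 3.1 recovers any such word, up to $\varepsilon N$ errors, in time polynomial in $\gamma$, $\log N$ and $1/\varepsilon$. The algorithm is randomized and needs exact answers to adaptively chosen queries. It describes the first $N$ terms and makes no claim about later ones. Theorem 3.2 shows that, under a standard cryptographic assumption, the errors cannot be removed in polynomial time even if a teacher supplies counterexamples. In a known base they can, by [2].

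To our knowledge, two general methods were available before. One can read and compress all $N$ terms. Or one can read a small random sample and appeal to Occam's razor [6], at the price of an exponential search for a consistent program. Recent work treats different models. Kosoy [14] predicts compressible sequences with few mistakes while seeing every term, Fici, Prezza and Venturini [8] reconstruct them from substring queries, and the quantum algorithm in [10] is exact but takes at least order $\sqrt N$ steps. The sublinear algorithms in [18] estimate only the compressed size.

Our main task is to align two copies of an exponentially long factor. We do so by finding *landmarks*, positions that can be reached from most nearby starting points by reading few letters. For random words this task is studied in [7]. Our way of thinning out landmarks follows minimizers [19] and the synchronizing sets of Kempa and Kociumaka [12], which read the whole text. Two further ingredients are needed. Section 2.2 replaces computations at landmarks by small tables, so that the costs of successive scales add rather than multiply. Section 2.3 locates landmarks at the ends of long, almost periodic stretches.

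## 2. Factors and Landmarks

Fix a $\gamma$-linear word $A$ of length $N\ge2$, with $\gamma\le N$, over an ordered alphabet $\Delta$. We may assume $|\Delta|\le\gamma$. Extend $A$ periodically to $\mathbb Z$, so that there are at most $(\gamma+1)n$ factors of length $n$. We write $A[x,y)$ for $A(x)\ldots A(y-1)$. Intervals of a given length are half-open. Put $G=3\gamma+4$.

### 2.1. Rules and Contexts

The following count is essentially the one used for block trees in [13].

**Lemma 2.1** *For every $n\ge1$ there are at most $G$ intervals of length $n$ such that every factor of length $n$ has an occurrence starting in one of them.*

*Proof.* Consider only occurrences at nonnegative positions. Mark $[an,(a+1)n)$ if the first occurrence of some factor of length $n$ starts there. If it is marked and $a\ge1$, every factor of length $3n$ starting in $[(a-1)n,an)$ contains that first occurrence and so is a first occurrence itself. Hence at most $3(\gamma+1)$ intervals with $a\ge1$ are marked. □

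**Definition 2.1** *The* $R$-context *of $y$ is $A[y-R,y+R+1)$. A* pattern *is a map $\Lambda:S\to\Delta$ with $S\subseteq\mathbb Z$ finite. It* occurs *at $y$ if $A(y+s)=\Lambda(s)$ for all $s\in S$. A* rule of radius $R$ *is a deterministic algorithm that, when run at $y$, may ask for $A(y+s)$ by naming an offset $|s|\le R$, but is not told $y$. The offsets it names and the answers it receives form a pattern, its* trace *at $y$.*

A rule reports positions as offsets, though we will describe them as absolute positions. Wherever its trace at $y$ occurs, the rule behaves as it does at $y$. Hence, if its outputs at $y$ and $y'$ differ, a comparison of the two computations yields an offset $s$ with $A(y+s)\ne A(y'+s)$.

A set of integers is *$(d,r)$-sparse* if it has at most $d$ points in each interval of length $r$. Lemma 2.1 with $n=2R+1$ gives the following.

**Corollary 2.1** *Let $R\ge r$ be positive integers. If membership in a $(d,r)$-sparse set is determined by the $R$-context, then its points have at most $3GdR/r$ distinct $R$-contexts.*

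### 2.2. Ladders and Tables

We work at scales $r_j=256^j$ for $0\le j\le J$, where $r_J\le64N$. The positive integers $D$, $\Gamma$ and $T$ will be fixed in section 2.4.

**Definition 2.2** *A* ladder of height $j$ *is a pattern with domain in $[-2r_j,2r_j]$ such that, for every $k\le j$, the occurrences of its restriction to $[-2r_k,2r_k]$ form a $(\Gamma,r_k)$-sparse set. A* marker set of level $j$ *is a $(2D,r_j)$-sparse set $P_j$, given as the set of all occurrences of at most $T$ explicit ladders of height $j$.*

For example, the empty pattern makes $P_0=\mathbb Z$ a marker set. A ladder may be large, but only a few of its letters are needed to reject a wrong position. This is reminiscent of Vishkin's deterministic samples [21]. Put
$$B=T(5+1536\,G\Gamma J)+24GD.$$
A *table of level $j$* consists of a set $S$ of at most $B$ offsets in $[-4r_j,4r_j]$ and at most $B$ rows, each assigning a value to an element of $\Delta^S$. As a rule, it reads the *signature* $(A(y+s))_{s\in S}$ and returns the value in the matching row, or $\bot$ if there is none.

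**Lemma 2.2** *Let $F$ be a rule of radius $4r_j$ that returns $\bot$ outside a marker set $P_j$, and let $Y\subseteq\mathbb Z$ be finite. One can construct a table of level $j$ that agrees with $F$ on $Y$, in time polynomial in $|Y|$, the size of the ladders and the running time of $F$.*

*Proof.* Let $\Lambda$ be one of the ladders. If $\Lambda$ does not occur at $y$, let $s_\Lambda(y)$ be a mismatching offset of least absolute value, the positive one in case of a tie. Suppose $2r_k<|s_\Lambda(y)|\le2r_{k+1}$. Then the restriction of $\Lambda$ to $[-2r_k,2r_k]$ occurs at $y$, and $s_\Lambda(y)$ is determined by the $2r_{k+1}$-context of $y$. By corollary 2.1 there are at most $1536\,G\Gamma$ such contexts. Thus $s_\Lambda$ takes at most $5+1536\,G\Gamma J$ values on all of $\mathbb Z$.

Start with the set $S$ of all $s_\Lambda(y)$ for $y\in Y\setminus P_j$. No such $y$ shares its signature with a marker. While two points of $Y\cap P_j$ have the same signature but different values of $F$, add an offset that distinguishes them. Each addition splits a signature class. Markers have at most $24GD$ distinct $4r_j$-contexts, which bounds both the additions and the classes. Make one row for each class. □

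The second half of this proof is the familiar refinement of an observation table [2]. The essential point is that $B$ depends neither on $|Y|$, nor on the cost of $F$, nor on the size of the ladders. For a given $F$ the construction can produce only $\exp(O(B^2\log N))$ different tables. The same bound holds for the number of tables with Boolean values.

### 2.3. Runs and Peaks

Let $P_j$ be a marker set, $j\ge1$, and let $S_j\subseteq[0,r_j)$. For $y\in P_j$ let $Z_j(y)$ be the *label* $(A(y+s))_{s\in S_j}$. For all other $y$ let $Z_j(y)$ be a blank. Order the labels lexicographically, with the blank last. A factor of $Z_j$ of length $r_j$ is stored as a list of at most $2D$ offsets and labels. Periods and least rotations can be computed from such lists in polynomial time.

Recall that a *Lyndon word* is a word strictly smaller than all its proper rotations.

**Definition 2.3** *A marker $y\in P_j$ has* root *$\omega$, in symbols $\mathsf{root}_j(y)=\omega$, if $\omega$ is a Lyndon word of length at most $r_j/8$ and $Z_j[y,y+r_j/2)$ is a prefix of $\omega\omega\omega\ldots$ Its* cell *is the interval $(y-|\omega|,y]$. At all other positions $\mathsf{root}_j$ is $\bot$. We write $\beta_{j,\omega}$ for the indicator function of the positions with root $\omega$.*

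The root is determined by the $3r_j$-context. Since $P_j$ is sparse, $|\omega|\ge r_j/(4D)$.

**Lemma 2.3** *Roots are unique, and the cells of distinct markers of the same level are disjoint.*

*Proof.* Let $y,y'$ have roots $\omega,\omega'$ and intersecting cells. Then $|y-y'|<r_j/8$, so the two factors in the definition overlap in at least $|\omega|+|\omega'|$ places. By the theorem of Fine and Wilf [9], the overlap has period $\gcd(|\omega|,|\omega'|)$. Lyndon words are primitive, so $\omega'$ is a rotation of $\omega$. Hence $\omega=\omega'$ and $y\equiv y'\pmod{|\omega|}$. As the cells intersect, $y=y'$. □

Next we thin out the markers. Call $p\in P_j$ *periodic* if its *view* $Z_j[p,p+r_j)$ has a period of at most $r_j/8$. Choose a uniformly random linear order on the views; an algorithm can reveal it as needed. Define $\psi_j$ to be $\bot$ outside $P_j$, and on $P_j$ as follows.

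- If $p$ is not periodic, $\psi_j(p)$ is the nonperiodic marker in $[p,p+r_j/8)$ with the least view.
- If $p$ is periodic, with least period $\pi$, let $q\in[p,p+\pi)$ be the marker at which the least rotation $\omega$ of $Z_j[p,p+\pi)$ starts. Then $\psi_j(p)$ is the triple $(q,j,\omega)$, called a *run*.

In the second case $\mathsf{root}_j(q+t\pi)=\omega$ for all $0\le t<n_j(\pi)$, where
$$n_j(\pi)=\lfloor r_j/(4\pi)\rfloor .$$
Let $I_j\subseteq P_j$ be the set of values in the first case, and put $I_0=\mathbb Z$.

**Lemma 2.4** *The expected number of points of $I_j$ in any fixed interval of length $r_{j+1}$ is $O(\log N)$.*

*Proof.* This is clear for $j=0$. Otherwise cut $\mathbb Z$ into intervals of length $r_j/8$. Nonperiodic markers in the same interval have distinct views, since equal views would give a short period. Each point of $I_j$ has the least view among the nonperiodic markers in some prefix or suffix of its interval. The expected number of such records per interval is at most $2(1+\ln r_j)$. □

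Runs cannot be thinned out in this way. We have to follow them to their end, which may be exponentially far away and need not be sharp. The first defect in a run is of no use, since sampling may never find it. Instead we look for a point where the density drops at all scales at once.

**Definition 2.4** *Let $\beta:\mathbb Z\to\{0,1\}$, and fix a step $\pi\ge1$, a threshold $\theta>1/2$ and a real $\rho>0$. A position $y$ is a* $\rho$-peak *if, for all $1\le n\le\lceil\rho/\pi\rceil$, the mean of $\beta$ on $y,y-\pi,\ldots,y-(n-1)\pi$ is greater than $\theta$ and the mean on $y+\pi,\ldots,y+n\pi$ is less than $\theta$. We call these the* left *and* right means *of length $n$.*

**Lemma 2.5** *Fix $i$, $\theta$ and an interval of length $\rho$.*

*(a) At most 6 of its points are $\rho$-peaks of some $\beta_{i,\omega}$ with step $|\omega|$.*

*(b) If $\beta$ has $(2D,r_i)$-sparse support and $\pi\le r_i/8$, at most $5D$ of its points are $\rho$-peaks of $\beta$ with step $\pi$.*

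*Proof.* Two peaks $y<y'$ of the same function in the interval are incongruent modulo $\pi$. Otherwise the mean on $y+\pi,\ldots,y'$ would be both above and below $\theta$. Hence, in either case, the sets
$$Y_y=\{\,y-t\pi\mid 0\le t<\lceil\rho/\pi\rceil,\ \beta(y-t\pi)=1\,\}$$
are pairwise disjoint. The set $Y_y$ contains $y$, lies in $(y-\rho,y]$ and has more than $\lceil\rho/\pi\rceil/2$ points.

For (a), the cells of the points in $Y_y$ cover a part of $(y-2\rho,y]$ of length at least $\rho/2$; when $\pi>\rho$ the cell of $y$ alone does so. These parts are disjoint by lemma 2.3 and lie in an interval of length $3\rho$.

For (b), all $Y_y$ lie in an interval of length $2\rho$. It contains at most $2D(2\rho/r_i+1)\le\frac52D\lceil\rho/\pi\rceil$ points of the support. □

So peaks are rare. The next lemma will show that, for most thresholds, they are pronounced enough to be found by sampling.

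**Lemma 2.6** *Let $\omega$ be a root of level $i$, $\pi=|\omega|$, $p\in\mathbb Z$ and $n\le r_J$. The least concave majorant of the path*
$$t\mapsto\sum_{0\le a<t}\beta_{i,\omega}(p+a\pi),\qquad 0\le t\le n,$$
*has at most $E=O(D^2+G\log N)$ slopes greater than $1/2$.*

*Proof.* Call a maximal interval $[u,v]$ on which the majorant is linear with slope greater than $1/2$ an *edge*. Its line meets the path at $u$ and $v$ and is nowhere below it. Distinct edges have distinct slopes. So there are at most $16D^2$ edges of length less than $4D$.

Divide the other edges into $O(\log N)$ groups with lengths in $[\lambda,2\lambda)$, where $\lambda\ge4D$ and hence $\lambda\pi\ge r_i$. Fix a group and discard the at most four edges with $u<2\lambda$ or $v>n-2\lambda$.

For a remaining edge $e=[u,v]$, the factor of length $12\lambda\pi$ starting at $p+(u-5\lambda)\pi$ determines the increments of the path on $[u-2\lambda,v+2\lambda]$. Take the copy of this factor provided by lemma 2.1, and let $y_e$ be the position in the copy corresponding to $p+u\pi$. All the $y_e$ lie in $12G$ intervals of length $\lambda\pi$. It suffices to show that each of these receives fewer than six edges.

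Suppose $e,e'$ go to the same interval and $y_{e'}=y_e+d\pi$ with $0\le d<\lambda$. The path belonging to the progression $y_e+\pi\mathbb Z$ contains copies of both edges, starting at $0$ and at $d$. Each copy lies within distance $2\lambda$ of the other, so each line is at least as high as the other along the other's copy. Both copies contain $[d,d+1]$. Thus the slopes agree and $e=e'$.

Hence distinct edges going to one interval have $y_e$ in distinct residue classes modulo $\pi$. Each supplies more than $\lambda/2$ positions with root $\omega$, all in one interval of length $3\lambda\pi$. By lemma 2.3 that interval contains at most $3\lambda$ such positions. □

### 2.4. The Landmark Algorithm

Let $J\ge1$, let $X$ be an interval of length $\ell=r_J/64$, and let $0<\eta\le1/(100J)$. We will construct rules $\varphi_j$ that return a position, a run or $\bot$.

**Definition 2.5** *An output at $x$ is* $j$-good *if it is either*

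- *a position $p\in I_j$ with $0\le p-x\le r_j/2$, or*
- *a run $(p,i,\omega)$ with $1\le i\le j$ and $0\le p-x\le r_i/2$ such that, for $\pi=|\omega|$, the mean of $\beta_{i,\omega}(p+t\pi)$ over $0\le t<n_j(\pi)$ is at least $1-j\eta$.*

The parameters are chosen in the following order, with $c$ a small and $C$ a large absolute constant:
$$\delta=c/J,\qquad D=\lceil C(\log N+J/\eta)/\delta\rceil,\qquad \Gamma=5D\lceil32/\eta\rceil,\qquad T=\lceil12GD/\delta\rceil .$$
These determine $B$ and $E$. Finally put
$$M=\lceil E/\delta\rceil,\qquad \sigma=\eta/(8M),\qquad \rho_j=\eta r_{j-1}/32 .$$
In this subsection *polynomial* means bounded by a fixed polynomial in $\gamma$, $\log N$ and $1/\eta$. Here is an outline of the construction.

```
1    // landmark algorithm
2
3    phi_0(x) = x;  P_0 = all positions;
4    for j = 1 to J do
5         extend phi_{j-1}: prolong a run or jump to a peak;
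6         replace its root computations by tables, giving chi;
7         H_j = frequent outputs of chi;
8         P_j = occurrences of ladders built at sampled outputs;
9         phi_j = chi, followed by a table for psi_j;
```

**Theorem 2.1** *A randomized algorithm constructs, in polynomial time, labeled sets $P_1,\ldots,P_J$ and a polynomial time rule $\varphi_J$ such that the following hold with probability at least $9/10$, over its coins and a uniformly random $x\in X$.*

*(i) Each $P_j$ is a marker set, and a known polynomial time rule of radius $3r_j$ computes $Z_j[y,y+r_j)$ at every $y$.*

*(ii) If $y,y'$ have the same root $\omega$ at some level, then $A[y,y+|\omega|)$ and $A[y',y'+|\omega|)$ differ in at most $\eta|\omega|$ places.*

*(iii) The output $\varphi_J(x)$ is $J$-good.*

*Proof.* We maintain that $\varphi_j$ has radius $5r_j$ and obeys the bounds on $p-x$ in definition 2.5 at every $x$, whether or not its output is good. Clearly $\varphi_0$ is always $0$-good.

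Several random samples are drawn once and then built into rules, so that the rules are deterministic. We call the failure of such a sample an *accident*. Each level has a bounded number of possible accidents, each of probability at most $\delta$. Union bounds over positions involve only $N$ cases, as $A$ is periodic. We show that, barring accidents, the probability that $\varphi_{j-1}(x)$ is $(j-1)$-good while $\varphi_j(x)$ is not $j$-good is $O(\delta)$. For small $c$ this gives the stated probability.

*Estimates.* At the start of level $j$ draw independent uniform $\xi_1,\ldots,\xi_m\in[0,1)$, to $O(\log(N/\sigma))$ bits. Estimate the mean of a function $\beta$ on $y,y+\pi,\ldots,y+(n-1)\pi$ by the average of the values $\beta(y+\lfloor\xi_an\rfloor\pi)$. We require error at most $\sigma/16$ for all $y$, all $\pi,n\le r_J$, all $1\le i<j$, and all functions of two kinds:

- the functions $\beta_{i,\omega}$;
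- the indicator functions of "$y\in H_i$ and $\tau$ accepts $y$", where $\tau$ is any Boolean table of level $i$.

Here $H_i$ is the set constructed in line 7 at level $i$. There are $\exp(O(B^2\log N))$ cases, none depending on the $\xi_a$. By Hoeffding's inequality a polynomial $m$ suffices.

*Line 5.* Choose $\theta$ uniformly from the numbers $1-(j-\frac12)\eta+2\sigma a$ with $0\le a<M$. Define a rule $\chi^*$ that first computes $\varphi_{j-1}(x)$ and returns it unless it is a run $(p,i,\omega)$. In that case put $\pi=|\omega|$ and $n=n_j(\pi)$, and estimate the mean of $\beta_{i,\omega}(p+t\pi)$ over $0\le t<n$. If the estimate is at least $1-(j-\frac14)\eta$, return the run, which is then $j$-good.

Otherwise the mean is less than $\theta$, and $\chi^*$ searches for the maximum on $[0,n]$ of
$$f(t)=\sum_{0\le a<t}\bigl(\beta_{i,\omega}(p+a\pi)-\theta\bigr).$$
Suppose the run was $(j-1)$-good, and put $n'=n_{j-1}(\pi)$. Since $\theta\le1-(j-\frac34)\eta$ and $n'\pi\ge r_{j-1}/8$, we have
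$$f(0)=0,\qquad f(n')\ge\eta n'/4\ge\rho_j/\pi,\qquad f(n)<0 .$$
The increments of $f$ have absolute value at most 1. So a maximizer $t^*$ is at distance at least $\lceil\rho_j/\pi\rceil$ from both $0$ and $n$. By lemma 2.6, except with probability $\delta$, every slope of the concave majorant differs from $\theta$ by at least $\sigma$. Then
$$f(t)\le f(t^*)-\sigma|t-t^*|\qquad(0\le t\le n).\tag{1}$$
Thus $y=p+(t^*-1)\pi$ is a $\rho_j$-peak of $\beta_{i,\omega}$, and in particular lies in $P_i$. Moreover, its left and right means of lengths up to $\lceil\rho_j/\pi\rceil$ differ from $\theta$ by at least $\sigma$.

The search works as follows. Given an interval $[u,u+\lambda]$ containing $t^*$, estimate $f(t)-f(u)$ on a grid of spacing $\max(1,\lfloor\sigma\lambda/16\rfloor)$ starting at $u$. The errors are at most $\sigma\lambda/16$. So the grid point $t$ with the largest estimate satisfies $f(t)\ge f(t^*)-3\sigma\lambda/16$, and (1) gives $|t-t^*|\le\lambda/4$. Keep only the integers of the interval within $\lambda/4$ of $t$. After $O(\log N)$ rounds only $t^*$ remains, and $\chi^*$ returns $y$. On inputs where (1) fails the search still stops at some $t\in[0,n]$, and we return $p+\max(t-1,0)\pi$. In all cases $\chi^*$ computes polynomially many roots.

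*Line 6.* Run $\chi^*$ on a random sample from $X$. For each $1\le i<j$, use lemma 2.2 to find a table that agrees with $\mathsf{root}_i$ wherever it was evaluated. Let $\chi$ be $\chi^*$ with these tables in place of the root computations. Then $\chi=\chi^*$ on the sample.

There are $\exp(O(JB^2\log N))$ possibilities for $\chi$. One that differs from $\chi^*$ on more than a fraction $\delta$ of $X$ survives a sample of size $s$ with probability at most $e^{-\delta s}$. So for polynomial $s$, barring an accident, $\chi(x)=\chi^*(x)$ except with probability $\delta$. The rule $\chi$ has radius at most $r_j/2$, and it moves to the right by at most $r_{j-1}/2+r_j/4$.

*Line 7.* The *weight* of $y$ is the fraction of $s\in[0,r_j)$ for which $\chi(y-s)$ is the position $y$. Using a fixed random sample of offsets, estimate all weights to within $1/D$. Let $H_j$ consist of the positions with estimate at least $2/D$. Membership is decided by a rule of radius $2r_j$ that makes polynomially many calls to $\chi$. Every member has weight at least $1/D$, so $H_j$ is $(2D,r_j)$-sparse. Every position of weight at least $3/D$ is a member.

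Suppose nothing has gone wrong for $x$ so far and $\chi(x)$ is a position. Then it lies in $I_{j-1}$ or is a $\rho_j$-peak of some $\beta_{i,\omega}$. By lemmas 2.4 and 2.5(a), the expected number of such positions in an interval of length $r_j$ is $O(\log N+J/\eta)$. The outputs from $X$ lie in $O(\ell/r_j)$ such intervals, because $r_j\le64\ell$. A position outside $H_j$ has fewer than $3r_j/D$ preimages. So the probability that $x$ gets this far and $\chi(x)\notin H_j$ is $O((\log N+J/\eta)/D)=O(\delta)$.

*Line 8.* For $x'\in X$ with $y=\chi(x')\in H_j$ we try to build a ladder of height $j$ that occurs at $y$. It will always include the trace at $y$ of the membership rule for $H_j$, which takes care of scale $j$. If $y\in P_{j-1}$, add a ladder of $P_{j-1}$ occurring at $y$, and we are done.

Otherwise we proceed only if $\varphi_{j-1}(x')$ is a run $(p,i,\omega)$ and $y\in P_i$. Add a ladder of $P_i$ occurring at $y$. This leaves the scales $i<k<j$. With $\pi=|\omega|$, perform the following *check*: for all $n=\lceil(1+\sigma/4)^a\rceil\le\lceil\rho_j/\pi\rceil$, $a\ge0$, the estimated left mean of $\beta_{i,\omega}$ of length $n$ at $y$ must be at least $\theta+\sigma/2$, and the estimated right mean at most $\theta-\sigma/2$. Give up if the check fails. A peak obtained from (1) passes.

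By lemma 2.2, find a table that agrees with $\mathsf{root}_i$ at all positions used in the check. Let $\beta'(z)=1$ if this table returns $\omega$ at $z$ and $z\in H_i$, and let $\beta'(z)=0$ otherwise. Since $P_i\subseteq H_i$, the check also succeeds with $\beta'$ in place of $\beta_{i,\omega}$. Add the trace of this second check to the pattern.

To see that the result is a ladder, let $i<k<j$. The part of the second check with $n\le\lceil\rho_{k+1}/\pi\rceil$ has radius at most $\rho_{k+1}+\pi+4r_i\le2r_k$. It therefore succeeds at every occurrence $z$ of our pattern restricted to $[-2r_k,2r_k]$. The estimates are accurate for $\beta'$. Rounding a length down to one of the form $\lceil(1+\sigma/4)^a\rceil$ changes a mean by at most $\sigma/4$. Hence $z$ is a $\rho_{k+1}$-peak of $\beta'$. By lemma 2.5(b) these peaks form a $(\Gamma,r_k)$-sparse set, as required.

Attempt this construction for $T$ random $x'\in X$, and let $P_j$ be the set of occurrences of the ladders obtained. Then $P_j\subseteq H_j$, so $P_j$ is a marker set.

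Call $x'$ *eligible* if the construction succeeds for it. If nothing has gone wrong for $x$ and $\chi(x)$ is a position, then $x$ is eligible. Classify the eligible points by the $2r_j$-context of their output. There are at most $12GD$ classes by corollary 2.1, and all outputs from a sampled class lie in $P_j$. A class of measure $\mu$ contains $x$ and is missed by the sample with probability $\mu(1-\mu)^T\le1/T$. Hence $x$ is eligible with $\chi(x)\notin P_j$ with probability at most $\delta$.

*Line 9.* To list $P_j\cap[y,y+r_j)$, run $\chi$ at $y+s$ for all $s$ in a fixed random sample from $(-r_j,r_j)$, and test the outputs in $[y,y+r_j)$ against the ladders. Markers have weight at least $1/D$, so a polynomial sample finds all of them for every $y$, barring an accident.

Let $S_j$ be a random sample of polynomial size from $[0,r_j)$. Barring an accident, any two factors of length $r_j$ that agree on $S_j$ differ in at most $\eta r_j/(4D)$ places. Since roots have length at least $r_j/(4D)$, this proves (ii). We also have (i), so $\mathsf{root}_j$ and $\psi_j$ are now rules of radius at most $4r_j$.

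Apply lemma 2.2 to $\psi_j$ and to the positions returned by $\chi$ on a fresh sample from $X$. Define $\varphi_j(x)$ by applying this table at $\chi(x)$ if the latter is a position, and by $\varphi_j(x)=\chi(x)$ otherwise. As in line 6, the table is wrong at $\chi(x)$ with probability at most $\delta$, barring an accident. If it is right and $\chi(x)\in P_j$, the output is $j$-good. The table moves to the right by less than $r_j/8$, so the bounds on radius and displacement persist.

*Running time.* The rule $\varphi_j$ makes one call to $\varphi_{j-1}$, followed by polynomially many table lookups and arithmetic operations. It never reads a ladder. Its cost therefore exceeds that of $\varphi_{j-1}$ by a fixed polynomial, and all the rules $\varphi_j$, $\chi$ and the tests for $H_j$ take polynomial time.

A new ladder consists of one old ladder and the traces of polynomially many tables and tests for sets $H_i$. So ladder sizes, too, grow by a fixed polynomial per level. Consequently $Z_j$, $\mathsf{root}_j$ and $\psi_j$ take polynomial time, and the construction calls them polynomially often. We abort if an accident causes the time bound to be exceeded. □

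## 3. Inferring Grammars

### 3.1. Matching Blocks

The kernel algorithm of [20] tests whether a new decimation equals one it has already seen. Our substitute tests whether a new block occurs, approximately, near one we have already seen.

**Lemma 3.1** *Let $\ell=4\cdot256^{J-1}\le N$ with $J\ge1$, let $u,v\in\mathbb Z$, and let $0<\alpha,\zeta<1$. There is a randomized procedure $\mathsf{match}(u,v)$, running in time polynomial in $\gamma$, $\log N$, $1/\alpha$ and $\log(1/\zeta)$, that returns either nothing or an integer $t$ with $|t|\le\ell$. With probability at least $1-\zeta$:*

- *if it returns $t$, then $A[u,u+\ell)$ and $A[v+t,v+t+\ell)$ differ in at most $\alpha\ell$ places;*
- *if $u$ and $v+t_0$ have the same $384\ell$-context for some $|t_0|\le\ell$, it returns an integer.*

*Proof.* Apply theorem 2.1 with $X=[u-4\ell,u-3\ell)$ and $\eta=\alpha/(100J)$, and evaluate $\varphi_J$ at a random $x\in X$. Suppose the conclusions of the theorem hold and $t_0$ exists. Put $d=v+t_0-u$. The common context has radius $6r_J$, so translation by $d$ preserves the markers within distance $r_J$ of $u$.

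If $\varphi_J(x)$ is a position $p$ or a run $(p,J,\omega)$, then $p$ and $p+d$ lie in $P_J$. List the markers $p'\in P_J$ within distance $\ell$ of $p+v-u$, and take the numbers $p'-p-v+u$ as candidates. One of them is $t_0$.

Otherwise we have a run $(p,i,\omega)$ with $i<J$. Then $\pi=|\omega|\le\ell/32$ and $u-4\ell\le p\le u-2\ell$. The *pieces* $[p+a\pi,p+(a+1)\pi)$, $0\le a<n_J(\pi)$, cover $[u-2\ell,u+11\ell)$. Call a piece *faulty* if its first position does not have root $\omega$. The faulty pieces have total length at most $16J\eta\ell=0.16\,\alpha\ell$.

Pick $y$ uniformly in $[v,v+\ell)$. For every $p'\in P_i\cap(y-\pi,y]$, take as a candidate the integer $t\in[0,\pi)$ congruent to $p'-p-v+u$ modulo $\pi$. With probability at least $0.84$ the point $y-d$ lies in a piece that is not faulty. The start of that piece, translated by $d$, is then one of the $p'$, and it gives $t\equiv t_0\pmod\pi$. For this candidate,
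$$A[v+t,v+t+\ell)=A[u+e,u+e+\ell),$$
where $e=t-t_0$ is a multiple of $\pi$ and $|e|\le2\ell$. Compare $A(z)$ and $A(z+e)$ for $u\le z<u+\ell$. At most $0.32\,\alpha\ell$ of these comparisons involve a faulty piece. By theorem 2.1(ii), the others produce at most $\eta(\ell+2\pi)\le0.02\,\alpha\ell$ mismatches.

Thus, with probability greater than $1/2$, some candidate has at most $0.34\,\alpha\ell$ mismatches. Repeat the experiment $\lceil\log_2(2/\zeta)\rceil$ times. Estimate the mismatch rates of all candidates to within $\alpha/4$, with total failure probability $\zeta/2$. Return a candidate whose estimate is at most $2\alpha/3$, if there is one. □

### 3.2. The Block Algorithm

We can now build an approximate version of a block tree [5]. Assume $N\ge4$ and put $L=\lceil\log_2N\rceil$. Let $Q$ be the least power of 256 with $Q\ge4L/\varepsilon$, and let $\alpha=\varepsilon/(4L)$. A *block of height $h$* is an interval of length $\ell_h=4Q^h$, named by its first position. Let $h^*$ be the largest height with $\ell_{h^*}\le N$.

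```
1    // block algorithm
2
3    cover [0,N) by consecutive blocks of height h*;
4    for h = h* downto 1 do
5         K = {};
6         foreach block u of height h do
7              if( match(u,v) returns t for some v in K )
8                   link u to v+t;
9              else
10                  add u to K;  link u to u;
11        foreach v in K do
12             cut [v - l_h, v + 2 l_h) into blocks of height h-1;
13   read all blocks of height 0;
```

**Theorem 3.1** *There is a randomized algorithm with the following property. It is given $N\ge2$, $0<\varepsilon<1$ and query access to the terms of a $\gamma$-linear word $A$ of length $N$; it is not given $\gamma$. With probability at least $9/10$ it stops in time polynomial in $\gamma$, $\log N$ and $1/\varepsilon$, and returns a straight-line program of size $O(\gamma\varepsilon^{-2}\log^3N)$ for a word of length $N$ that differs from $A$ in at most $\varepsilon N$ places.*

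*Proof.* First suppose $\gamma$ is known and every call to $\mathsf{match}$ behaves as in lemma 3.1. By lemma 2.1, each $385\ell_h$-context has a copy centered in one of $771G$ intervals of length $\ell_h$. If the copies for $u$ and $v$ are centered in the same interval, then $u$ and $v+t_0$ have the same $384\ell_h$-context for some $|t_0|<\ell_h$. So $u$ and $v$ cannot both enter $K$.

Hence $|K|\le771G$, and there are $O(GQ)$ blocks of each height. The number of calls to $\mathsf{match}$ is therefore polynomial, and we can choose $\zeta$ so that all behave with probability at least $0.99$.

Assign a word to each block, by induction on height. A block of height 0 gets its true content. For a block of height $h\ge1$ linked to $v+t$, the interval $[v+t,v+t+\ell_h)$ consists of complete blocks of height $h-1$ and at most two fragments, of total length at most $\ell_{h-1}$. Concatenate the words of the complete blocks and fill the fragments with the letter $A(0)$. If $e_h$ is the largest error rate of a block of height $h$, then
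$$e_0=0,\qquad e_h\le e_{h-1}+\alpha+1/Q .$$
Thus $e_{h^*}\le\varepsilon/2$. The top blocks have total length at most $2N$. So their concatenation, truncated to length $N$, has at most $\varepsilon N$ errors.

Each block needs $Q+O(L)$ productions, and truncation at most doubles the size of a program. The total is $O(GQ^2L)=O(\gamma\varepsilon^{-2}\log^3N)$.

If $\gamma$ is unknown, try the values $1,2,4,\ldots$, capped at $N$, with accuracy $\varepsilon/2$. Abort an attempt when it exceeds its bounds on time or size. Estimate the error rate of each output to within $\varepsilon/4$ by sampling, with total failure probability at most $0.01$. Accept the first output whose estimate is at most $3\varepsilon/4$. □

For example, one may take $\gamma=2$ for every Sturmian word, regardless of its slope and intercept. For a $k$-automatic word of co-complexity $m$ in the sense of [20], that is, with $m$ states in ordinary base $k$, one may take $\gamma=km^2$ [1, chapter 10].

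The theorem also tests compressibility. Run the algorithm with $\gamma=g$ and check its output by sampling. In time polynomial in $g$, $\log N$ and $1/\varepsilon$, this distinguishes words that have a program of size $g$ from words that are $\varepsilon$-far from all those with programs of size $C'g\varepsilon^{-2}\log^3N$, for an absolute constant $C'$.

### 3.3. Exact Inference

The dependence on $1/\varepsilon$ cannot be dropped. A word $0^a1^b0^c$ is 2-linear, and locating a block of $3\varepsilon N$ ones takes $\Omega(1/\varepsilon)$ queries. The usual remedy is an *equivalence query*: the learner submits a hypothesis and receives a position where it is wrong, if there is one. For automata in a known base this makes exact inference polynomial [2]. We show that it does not do so here.

We assume that there is a family of pseudorandom functions $f_\kappa:\{0,1\}^n\to\{0,1\}$ with branching programs of size polynomial in $n$. Pseudorandom means that no polynomial time algorithm with oracle access distinguishes $f_\kappa$, for a random key, from a random function with nonnegligible advantage. Such families exist under the decisional Diffie-Hellman assumption, by Naor and Reingold [16] and Barrington's theorem [4].

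The proof simulates a program by repeating its input, as in [17, 11], and writes subset sums into a straight-line program, as in [15]. Like Angluin and Kharitonov [3] we must disable unwanted queries. We do this by a secret perturbation of the place values.

**Theorem 3.2** *Assume there are pseudorandom functions with polynomial-size branching programs. Then no randomized algorithm identifies every binary word of length $N$ that has a straight-line program of size $g$, with probability $2/3$ and in time polynomial in $g$ and $\log N$, from term and equivalence queries. This holds even if $g$ and $N$ are given and hypotheses may be arbitrary circuits.*

*Proof.* Let $m$ bound the size of the branching programs, and put $L=mn$. There is an automaton $\mathcal M$ with $m$ states per layer that reads bits $x_L,\ldots,x_1$ and outputs $f_\kappa(y)$ whenever $x_1\ldots x_L$ is the repetition $y^m$. It simply advances the program each time the required variable comes by.

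For $n<i\le L$ choose $c_i$ independently and uniformly in $[0,2^n)$. Choose $c_1,\ldots,c_n$ so that the $c_i$ sum to zero over each residue class of indices modulo $n$. Put $R=2L2^n$ and define
$$a_i=2^{i-1}R+c_i,\qquad \mathsf{pos}(x)=\sum_ia_ix_i=R\,\mathsf{val}(x)+\sum_ic_ix_i,$$
where $\mathsf{val}(x)=\sum_i2^{i-1}x_i$. The last sum in the display has absolute value less than $R/2$. It vanishes if $x$ is a repetition. Otherwise it involves some $c_i$ with $i>n$ with coefficient $\pm1$, and takes any given value with probability at most $2^{-n}$.

Let $A$ have the letter $\mathcal M(x)$ at $\mathsf{pos}(x)$, for all $x$, and 0 elsewhere. Its length is $N=1+R(2^L-1)$. Since $\sum|c_i|<R$, the numbers $b_i=a_i-1-\sum_{k<i}a_k$ are nonnegative. For a state $q$ about to read $x_i$, with successors $q_0$ and $q_1$, set
$$U_{i,q}=U_{i-1,q_0}\,0^{b_i}\,U_{i-1,q_1},$$
and let $U_{0,q}$ be the output of $q$. Then $A=U_{L,q}$ for the initial state $q$. Hence $A$ has a straight-line program of size at most $g$, for a fixed $g$ polynomial in $n$.

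Let $A_0$ have the letter $f_\kappa(y)$ at $R\,\mathsf{val}(y^m)$, for all $y$, and 0 elsewhere. A position $z$ can equal $\mathsf{pos}(x)$ only if $|z/R-\mathsf{val}(x)|<1/2$, which determines $x$. Therefore, for each fixed $z$,
$$\Pr\nolimits_c[A(z)\ne A_0(z)]\le2^{-n}.\tag{2}$$

Suppose a learner exists, with time bound $s$ polynomial in $n$. Given an oracle $f$, simulate it for $s$ steps. Answer term queries according to $A_0$, with $f$ in place of $f_\kappa$. Test each hypothesis, including the final one, at the positions $R\,\mathsf{val}(y^m)$ for $n$ fresh random $y$. If it is wrong at one of them, return that position as a counterexample. If it passes, stop and accept. If no hypothesis passes, reject.

If $f=f_\kappa$, the simulation does not depend on the $c_i$. So by (2), with probability at least $1-s2^{-n}$, all its answers are also valid for $A$. It therefore accepts with probability at least $2/3-s2^{-n}$.

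If $f$ is random, the test points are new except with negligible probability, and then each hypothesis passes with probability $2^{-n}$. The acceptance probability is negligible, contradicting pseudorandomness. □

If the place values $a_i$ were known, one could decode positions greedily and learn $\mathcal M$ exactly by [2]. The hardness of these instances thus comes from the unknown numeration system.
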